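# The local structure of canonical parameters of scatter

Claude

*Autonomous unpublished manuscript*

**Abstract**

In elliptical families, the efficiency bound for the determinant-normalized shape matrix depends neither on the value of the scale nor on whether the scale is specified. Call *canonical* any smooth scale-invariant function of the scatter matrix that has these two properties with respect to some complementary nuisance parameter. We study such parameters without assuming any further invariance. We show that (i) near every point, a canonical parameter is equivalent to a list of determinant-normalized shapes of successive Schur complements, together with a component whose information is constant, and that (ii) near every point of a dense open set, the Schur complements can be chosen so that this last component depends on the shape of each either with rank at most one, or only through one of six classical spectra. In particular, suppose that a canonical parameter has dimension at least two and nowhere reduces to a function of smaller Schur complements. Near a generic point, it is then either shape itself, or a function of one of the following: the eigenvalues relative to a fixed quadratic form, the symplectic eigenvalues, the canonical correlations, or the circularity coefficients. No such rigidity holds in dimension one. Geometrically, these are structure theorems for local polar foliations of $SL(k,\mathbb R)/SO(k)$ that need not be homogeneous, complete or isoparametric.

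*Key words and phrases:* Elliptical densities; Shape matrix; Parameter orthogonality; Adaptivity; Canonical correlations; Polar foliations

## 1 Introduction.

Multivariate procedures seldom require the whole scatter matrix. Let a $k$-variate observation ($k\ge2$) have the elliptical density

$$\mathbf x\mapsto c_{k,f_1}|\Sigma|^{-1/2}f_1\big(((\mathbf x-\theta)'\Sigma^{-1}(\mathbf x-\theta))^{1/2}\big),\tag{1}$$

where $\Sigma$ belongs to the set $\mathcal S_k$ of symmetric positive definite matrices. The object of inference is typically a function $\psi(\Sigma)$ that is unaffected by a rescaling of $\Sigma$, such as

- (i) the shape matrix;
- (ii) the ratios of the eigenvalues, or the canonical correlations between two subvectors;
- (iii) the shape of the residual of one subvector after regression on another.

The rest of $\Sigma$ is a nuisance parameter $\lambda$, which can be chosen in many ways.

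For (i), Paindaveine (2008) identified the right choice. Among all scale functionals, $|\Sigma|^{1/k}$ is the only one that is orthogonal to shape. With this choice, the efficiency bound for shape is the same whether or not the scale and the radial density are specified, which strengthens an adaptivity result of Bickel (1982). The bound is also free of the value of the scale. See Hallin and Paindaveine (2006) and Fortunati et al. (2025) for further analysis of the role of the scale functional.

That result fixes $\psi$ and determines $\lambda$. It leaves open the prior question: for which $\psi$ does such a $\lambda$ exist? We call these parameters *canonical*. Each of the two requirements is easy to meet on its own. Any scalar parameter locally has an orthogonal complement (Cox and Reid (1987)), and the maximal invariant of a group of linear transformations has nuisance-free efficient information. We show that together they are very restrictive:

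- (a) locally, all the curvature in the information metric of a canonical parameter comes from determinant-normalized shapes of successive regression residuals, and what is left has constant information (Theorem 3.1);
- (b) near generic points, the residuals can be chosen so that what is left depends on each residual shape either with rank at most one, or only through a classical spectrum such as those in (ii) (Theorem 3.2).

Apart from scale invariance, no group enters the hypotheses. The groups behind principal components and canonical correlations appear in the conclusion.

In Riemannian terms, the level sets of a canonical parameter form a local *polar foliation* of $SL(k,\mathbb R)/SO(k)$. The structure theorems we know of for such foliations need global or homogeneity assumptions. On compact symmetric spaces, counterparts of (a) for globally defined foliations are due to Kollross and Lytchak (2013), Lytchak (2014) and Wiesendorf (2026), and a counterpart of (b) is the homogeneity theorem of Christ (2002). On noncompact spaces, Berndt et al. (2010) and Díaz-Ramos and Lorenzo-Naveiro (2023, 2026) classify foliations by group orbits with flat sections, in codimension two, and in rank one, respectively. Koike (2020) proves homogeneity for certain complete analytic isoparametric submanifolds. These results do not cover parameters that are merely smooth on an open set.

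Section 2 gives the definitions and the basic examples. Section 3 contains the main results and a discussion of their scope. All proofs are collected in Section 4.

## 2 Assumptions, notation, and standard parameters.

Throughout, smooth means $C^\infty$. Two parameters are *equivalent* if each is a smooth function of the other.

ASSUMPTION (A1). *The radial density $f_1$ is absolutely continuous, and its radial Fisher informations for location and scale are finite.*

The second of these is $\mathcal J:=\mathrm E[(d\,\dot f_1(d)/f_1(d))^2]$, where $d$ is the Mahalanobis distance of an observation from $\theta$, and it satisfies $\mathcal J>k^2$. Under (A1), the family (1) is locally asymptotically normal and location is orthogonal to scatter (Paindaveine (2008), Theorem 2.1 and its proof). The information for scatter, evaluated at symmetric matrices $v,w$, is

$$\Gamma_\Sigma(v,w)=\frac{\mathcal J}{2k(k+2)}\,\gamma_\Sigma(v,w)+\frac14\Big(\frac{\mathcal J}{k(k+2)}-1\Big)\operatorname{tr}(\Sigma^{-1}v)\operatorname{tr}(\Sigma^{-1}w),\tag{2}$$

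where $\gamma_\Sigma(v,w):=\operatorname{tr}(\Sigma^{-1}v\Sigma^{-1}w)$.

We say that $\psi$ is *canonical* on an open set $\mathcal O\subset\mathcal S_k$ if the following holds for some $\lambda$.

ASSUMPTION (A2). *The pair $(\psi,\lambda)$ is a smooth system of coordinates on $\mathcal O$, and (i) $\psi(a\Sigma)=\psi(\Sigma)$ for $a$ close to one; (ii) the information matrix for $(\psi,\lambda)$ is block-diagonal; (iii) its $\psi$-block does not depend on $\lambda$.*

Conditions (ii) and (iii) say precisely that the parametric efficiency bound for $\psi$ depends neither on the specification of $\lambda$ nor on its value.

**Proposition 2.1** *Under (A1), Assumption (A2) holds iff it holds with $\gamma$ in place of $\Gamma$. It therefore does not depend on $f_1$. When it holds, the scores for $\psi$ are orthogonal to the scores for $\theta$, for $\lambda$ and for the radial density.*

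Canonical parameters are thus fully adaptive in the sense of Paindaveine (2008): their parametric and semiparametric efficiency bounds coincide.

Given a partition $k=k_1+\dots+k_r$, each $\Sigma\in\mathcal S_k$ factorizes uniquely as

$$\Sigma=N\operatorname{diag}(\Sigma_1,\dots,\Sigma_r)N',$$

where $N$ is block upper triangular with identity diagonal blocks. The Schur complement $\Sigma_j$ is the scatter of the residual of the $j$th subvector on the later ones. We call $\Sigma_j$, $\sigma_j^2:=|\Sigma_j|^{1/k_j}$ and $V_j:=\Sigma_j/\sigma_j^2$ the *partial* scatter, scale and shape. Up to a fixed congruence, $V_j$ depends only on the subspaces $E\subset F$ spanned by the first $j-1$ and the first $j$ blocks of coordinates. We also call it the partial shape *on $F/E$*.

The table below defines the six *classical spectra*. Types (a)–(d) concern one shape $V$, and types (e)–(f) concern two shapes $V,V_*$ of the same size. The groups consist of matrices with determinant $\pm1$ and act by congruence. We write $\Omega:=\begin{pmatrix}0&-I\\I&0\end{pmatrix}$. The matrix $\Delta$ is diagonal; it is rectangular in (c) and traceless in (a), (b), (e) and (f).

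| Type | Group | Spectrum | Normal form |
|---|---|---|---|
| (a) | $hQh'=Q$, with $Q=\operatorname{diag}(\pm1)$ | eigenvalues of $QV$ | $e^{\Delta}$ |
| (b) | $h\Omega h'=\Omega$ | symplectic eigenvalues | $\exp\operatorname{diag}(\Delta,\Delta)$ |
| (c) | $h=\operatorname{diag}(h_1,h_2)$ | canonical correlations | $\exp\begin{pmatrix}0&\Delta\\\Delta'&0\end{pmatrix}$ |
| (d) | $h\Omega=\Omega h$ | circularity coefficients | $\exp\operatorname{diag}(\Delta,-\Delta)$ |
| (e) | $(h,h)$ | eigenvalues of $VV_*^{-1}$ | $(e^\Delta,e^{-\Delta})$ |
| (f) | $(h,h'^{-1})$ | eigenvalues of $VV_*$ | $(e^\Delta,e^{\Delta})$ |

Every orbit contains a normal form. This follows from simultaneous diagonalization in (a), (e) and (f), from Williamson's theorem in (b), from the singular value decomposition in (c), and from Takagi's factorization in (d). Near generic points, $\Delta$ is equivalent to the spectrum.

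A *standard parameter* is obtained from a partition by keeping the partial shapes of some blocks, keeping a classical spectrum for other blocks or pairs of blocks, and optionally keeping all the ratios $\sigma_j/\sigma_r$.

**Proposition 2.2** *Every standard parameter is canonical near each point of a dense open subset of $\mathcal S_k$. Every list of partial shapes from one partition is canonical on all of $\mathcal S_k$, with a nuisance made of $N$, the partial scales and the other partial shapes.*

These examples are familiar in geometry as canonical extensions of Hermann actions and trivial actions (see Berndt and Tamaru (2013) for the extension procedure). Our concern is the converse.

## 3 The structure of canonical parameters.

The first result singles out shape among all parameters of scatter.

**Theorem 3.1** *Let (A1) and (A2) hold. Near any point of $\mathcal O$, and after a linear change of coordinates in $\mathbb R^k$, there is a partition of $k$ for which $\psi$ is equivalent to*

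$$(V_{j_1},\dots,V_{j_s},\tau),\qquad s\ge0.$$

*Here $\tau$ has dimension at most $k-1$ (possibly zero), has constant information, and is orthogonal to $V_{j_1},\dots,V_{j_s}$. It is a function of the ratios of partial scales and of the other partial shapes only.*

We call $j_1,\dots,j_s$ the *shape blocks*. Combined with Proposition 2.2, the theorem gives a complete local classification when the information metric of $\psi$ has no Euclidean factor: the canonical parameters are then exactly the lists of partial shapes. It also shows that every canonical parameter of dimension at least $k$ contains a partial shape.

The second result describes $\tau$.

**Theorem 3.2** *Let (A1) and (A2) hold. Near each point of a dense open subset of $\mathcal O$, the coordinates and the partition in Theorem 3.1 can be chosen so that each block $j$ other than the shape blocks is of one of two kinds:*

*(i) $\tau$ depends on $V_j$ only through a spectrum of type (a)–(d), or the block is paired with another one and $\tau$ depends on the two shapes only through a spectrum of type (e) or (f);*

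*(ii) $\partial\tau/\partial V_j$ has rank at most one.*

Call $\psi$ *irreducible* if there is no non-empty open set on which, in some linear coordinates, it is a function of $\Sigma_1,\dots,\Sigma_r$ for a partition with $r\ge2$. In other words, no block of regression coefficients is irrelevant to $\psi$.

**Corollary 3.1** *Let (A1) and (A2) hold, with $\psi$ irreducible and of dimension at least two. Near each point of a dense open subset of $\mathcal O$, either $\psi$ is equivalent to $\Sigma/|\Sigma|^{1/k}$ and $\lambda$ to $|\Sigma|$, or, in suitable linear coordinates, $\psi$ is a function of one spectrum of type (a)–(d) of the shape matrix.*

Neither alternative (ii) in the theorem nor the dimension condition in the corollary can be dropped. Take any smooth hypersurface in the set of shape matrices. Let $\psi$ be the signed $\gamma$-distance to it, and let $\lambda$ consist of the foot point and the determinant. By Gauss's lemma, (A2) holds near the hypersurface. A level set of a scalar canonical parameter is thus arbitrary, whereas two irreducible components already force one of the classical structures.

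Theorem 3.2 gives necessary conditions. We do not list all the canonical functions of the spectra, scales and rank-one blocks. As the example above shows, such a list would involve arbitrary functions.

## 4 Proofs.

Write $\mathfrak{gl}_k$ for the real $k\times k$ matrices, $\mathfrak{sl}_k$ for the traceless ones and $\mathfrak p$ for the symmetric ones. The symbol $\perp$ refers to the form $B(x,y):=\operatorname{tr}(xy)$, which satisfies $B([x,y],z)=B(x,[y,z])$. For the Euclidean product $\operatorname{tr}(xy')$, the adjoint of $\operatorname{ad}x=[x,\cdot]$ is $\operatorname{ad}x'$.

We use the following facts about $(\mathcal S_k,\gamma)$; see Helgason (1978, Chapter IV). Congruences are isometries, and the geodesics through $I_k$ are the curves $e^{s\xi}$, $\xi\in\mathfrak p$. The curvature tensor at $I_k$ is a non-zero multiple of $[[\xi,\eta],\zeta]$, so sectional curvature vanishes exactly on commuting pairs. A totally geodesic submanifold through $I_k$ is locally $\exp\nu$, where $\nu\subset\mathfrak p$ and $[[\nu,\nu],\nu]\subset\nu$.

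For a smooth real function $\chi$, write its $\gamma$-gradient as $M_\chi\Sigma$. Then

$$d\chi(x\Sigma+\Sigma x')=2B(M_\chi,x),\qquad x\in\mathfrak{gl}_k.\tag{3}$$

Hence $\chi$ is locally invariant under a matrix group iff $M_\chi$ is everywhere orthogonal to the Lie algebra of that group. In particular, $\chi$ is locally a function of the partial scatters iff $M_\chi$ is block upper triangular.

For a smooth invertible matrix function $g$ and vector fields $X,Y$, the matrices $\vartheta_X:=g^{-1}Xg$ satisfy

$$\vartheta_{[X,Y]}=X\vartheta_Y-Y\vartheta_X+[\vartheta_X,\vartheta_Y].\tag{4}$$

If the operators $X+\operatorname{ad}\vartheta_X$ preserve the sections of a smooth family of subspaces $\mathfrak h\subset\mathfrak{gl}_k$, then $g\mathfrak hg^{-1}$ is locally constant.

PROOF OF PROPOSITION 2.1. By (A2)(i), the direction $w=\Sigma$ is a nuisance direction. We have $\gamma_\Sigma(v,\Sigma)=\operatorname{tr}(\Sigma^{-1}v)$ and $\Gamma_\Sigma(v,\Sigma)=(\mathcal J-k^2)\operatorname{tr}(\Sigma^{-1}v)/(4k)$. Block-diagonality for either form therefore forces $\operatorname{tr}(\Sigma^{-1}v)=0$ in every $\psi$-direction $v$. By (2), $\Gamma(v,\cdot)$ is then a constant multiple of $\gamma(v,\cdot)$, which proves the first claim.

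The score in such a direction is a function of $d$ times a traceless quadratic form in the standardized direction of the observation. It has conditional mean zero given $d$, so it is orthogonal to all radial scores. $\square$

PROOF OF PROPOSITION 2.2. Let $H$ be the group generated by the matrices $N$, the groups of the retained spectra, the special linear groups of the discarded blocks, and the positive scalars. If the scale ratios are not retained, add all positive block-scalar matrices. Let $\nu$ be spanned by the logarithms of the retained shapes and normal forms and, if the ratios are retained, by the traceless block-scalar matrices.

Every $\Sigma$ can be written $he^\xi h'$ with $h\in H$ and $\xi\in\nu$. Inspection of the table shows that the Lie algebra of $H$ is orthogonal to the Lie algebra $\nu+[\nu,\nu]$, which contains $(de^\xi)e^{-\xi}$. The $h$-directions are thus $\gamma$-orthogonal to the $\xi$-directions, and the metric in the latter does not depend on $h$.

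By Sard's theorem, the regular values of $(h,\xi)\mapsto he^\xi h'$ are dense. Near them, (A2) holds with $\psi=\xi$ and with $\lambda$ ranging over a submanifold of $H$ transversal to the isotropy group. For a list of partial shapes, the same computation applies to the global coordinates given in the statement. $\square$

The proof of Theorem 3.1 rests on the next lemma. Its first step is the fact that a doubly stochastic family of operators cannot shrink a subspace (see Gurvits (2004)).

**Lemma 4.1** *Let $\mathfrak r\subset\mathfrak{gl}_k$ be a simple Lie algebra that is stable under transposition. Let $\mathfrak z$ be its centralizer and $W:=(\mathfrak r\oplus\mathfrak z)^\perp$. Suppose that a subspace $U\subset W$ satisfies $[\mathfrak r,U]\perp U$ and $\{u+u':u\in U\}=W\cap\mathfrak p$. Then, in suitable orthonormal coordinates, $\mathfrak r=\mathfrak{sl}_m$ acting on the first $m$ coordinates, and $U=[\mathfrak r,U]=U^\perp\cap W$.*

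PROOF OF LEMMA 4.1. Take a Euclidean orthonormal basis $(x_a)$ of $\mathfrak r$ made of symmetric and skew matrices. Let $A_a$ be the restriction of $\operatorname{ad}x_a$ to $W$. The Casimir operator $C:=\sum A_a^*A_a=\sum A_aA_a^*$ commutes with every $A_a$, and it is positive definite because $W\cap\mathfrak z=0$. The operators $T_a:=A_aC^{-1/2}$ therefore satisfy $\sum T_a^*T_a=\sum T_aT_a^*=I$.

Let $P$ be the Euclidean projector onto $C^{1/2}U$. The operator $\sum T_aPT_a^*$ lies between $0$ and $I$, has trace $\dim U$, and has range in $[\mathfrak r,U]$. Hence

$$\dim(W\cap\mathfrak p)\le\dim U\le\dim[\mathfrak r,U]\le\dim W-\dim U.\tag{5}$$

For a subspace that is stable under transposition, let $s(\cdot)$ be the trace of the transposition map on it. By (5), $s(W)\le0$. Since $s(\mathfrak{gl}_k)=k$, the subalgebra $\mathfrak m:=\mathfrak r\oplus\mathfrak z$ has $s(\mathfrak m)\ge k$.

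Let $\mathfrak a$ be a maximal abelian subspace of $\mathfrak m\cap\mathfrak p$. Transposition exchanges opposite weight spaces of $\operatorname{ad}\mathfrak a$ in $\mathfrak m$, and the symmetric part of the zero weight space is $\mathfrak a$. Thus $s(\mathfrak m)\le\dim\mathfrak a\le k$. It follows that $s(W)=0$, that equality holds throughout (5), and that $\mathfrak a$ consists of all diagonal matrices in suitable orthonormal coordinates. A transposition-stable subalgebra containing these matrices is, up to a permutation, a full block-diagonal algebra. Its simple ideal $\mathfrak r$ is therefore $\mathfrak{sl}_m$.

Now $W$ consists of the two off-diagonal blocks for $\mathbb R^m\oplus\mathbb R^{k-m}$, so $C$ is scalar. Equality in (5) makes $\sum T_aPT_a^*$ the identity on $[\mathfrak r,U]$. For $w\in[\mathfrak r,U]$ we get $\sum\|PT_a^*w\|^2=\|w\|^2=\sum\|T_a^*w\|^2$, so that $T_a^*w\in U$. Thus $[\mathfrak r,[\mathfrak r,U]]\subset U$. Since $\mathfrak r=[\mathfrak r,\mathfrak r]$, this gives $[\mathfrak r,U]\subset U$, and the equalities follow by counting dimensions. $\square$

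PROOF OF THEOREM 3.1. We work with $\gamma$ and take $I_k$ as the base point.

*Step 1: splitting.* By (A2)(ii)–(iii), the Christoffel symbols with two lower $\psi$-indices and an upper $\lambda$-index vanish. The slices $\{\lambda=\text{const}\}$ are therefore totally geodesic, and the coordinate $\psi$ identifies them isometrically. Let the slice through $I_k$ be $\exp\nu$.

The Lie algebra $\nu+[\nu,\nu]$ is stable under transposition, hence reductive. It is the orthogonal sum of its center $\nu_0\subset\nu$ and of simple ideals $\mathfrak r_1,\dots,\mathfrak r_s$. Each $\mathfrak r_i$ is stable under transposition because $B(x,x')>0$ for $x\ne0$. So $\mathfrak r_i=\nu_i+[\nu_i,\nu_i]$, with $\nu_i:=\nu\cap\mathfrak r_i$.

The slice is the Riemannian product of the $\exp\nu_i$. Reparametrize $\psi$ by $(\tau,\xi_1,\dots,\xi_s)\in\nu_0\times\dots\times\nu_s$. Each of these components satisfies (A2) when the others are added to $\lambda$. The component $\tau$ has constant metric, and its dimension is at most $k-1$ because $\nu_0$ is abelian and traceless.

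*Step 2: a frame.* Fix $i\ge1$, drop this index, and add the other components to $\lambda$. With $S:=\Sigma(0,\lambda)^{1/2}$, the map $\xi\mapsto S^{-1}\Sigma(\xi,\lambda)S^{-1}$ is isometric and totally geodesic. It therefore equals $\exp(\rho_\lambda\xi)$, where $\rho_\lambda:\nu\to\mathfrak p$ is a linear isometry that preserves double brackets and is smooth in $\lambda$.

The rule $[\xi,\eta]\mapsto[\rho_\lambda\xi,\rho_\lambda\eta]$ preserves $B$, which is definite on skew matrices. It is thus well defined, and it extends $\rho_\lambda$ to a representation of $\mathfrak r$ that commutes with transposition.

The $k$-dimensional representations of $\mathfrak r$ fall into finitely many classes, which are distinguished by traces of products. By continuity, $\rho_\lambda$ is equivalent to the inclusion. The space of intertwiners then has constant dimension, so we can choose an invertible intertwiner that is smooth in $\lambda$. Its orthogonal polar factor $O$ is again an intertwiner. With $g(\lambda):=SO$,

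$$\Sigma(\xi,\lambda)=g(\lambda)e^\xi g(\lambda)'.$$

*Step 3: the component is a partial shape.* Let $X,Y,Z$ be vector fields in $\lambda$. Condition (A2)(ii) reads $\vartheta_X\perp(de^\xi)e^{-\xi}$. Expanding at $\xi=0$ gives $\vartheta_X\perp\mathfrak r$, and then (4) gives $[\vartheta_X,\vartheta_Y]\perp\mathfrak r$.

Write $\vartheta_X=\zeta_X+u_X\in\mathfrak z\oplus W$, and let $U=U_\lambda$ be the space of all $u_X$. For $x\in\mathfrak r$ we have $B([x,u_X],u_Y)=B(x,[\vartheta_X,\vartheta_Y])=0$. Moreover, the matrices $\vartheta_X+\vartheta_X'$ fill $\mathfrak p\cap\nu^\perp$. Lemma 4.1 therefore applies at each $\lambda$.

Put $D_X:=X+\operatorname{ad}\zeta_X$. Since $[W,W]\subset\mathfrak r\oplus\mathfrak z$, (4) yields

$$u_{[X,Y]}=D_Xu_Y-D_Yu_X,\qquad[D_X,D_Y]-D_{[X,Y]}=-\operatorname{ad}[u_X,u_Y].$$

As $U\perp U$, the expression $B(D_Xu_Y,u_Z)$ is symmetric in $X,Y$ and skew in $Y,Z$. Hence it vanishes, and $D_X$ preserves $U=U^\perp\cap W$. The second identity now gives $[[U,U],U]\subset U$.

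Thus $U+[U,U]$ is a Lie algebra, normalized by $\mathfrak r$, on which $B$ vanishes. It is solvable by Cartan's criterion. The bracket of a Lie algebra with its radical acts as zero in every irreducible representation (Bourbaki (1989), Chapter I, §5.3). So $U=[\mathfrak r,U]$ acts as zero on the factors of a composition series of $\mathbb R^k$ under $\mathfrak r+U+[U,U]$.

These factors are then irreducible under $\mathfrak r$. Two consecutive terms of the series are therefore $E_\lambda\subset E_\lambda\oplus\mathbb R^m$, with $E_\lambda\subset\mathbb R^{k-m}$. We obtain $U\mathbb R^m\subset E_\lambda$ and $UE_\lambda\subset E_\lambda\cap\mathbb R^m=0$. Comparing dimensions,

$$U=\operatorname{Hom}(\mathbb R^m,E_\lambda)\oplus\operatorname{Hom}(\mathbb R^{k-m}/E_\lambda,\mathbb R^m).$$

The space $E_\lambda$ is both an image and a kernel of the smooth family $U$. It therefore has locally constant dimension and is smooth.

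Now $\zeta_X$ is scalar on $\mathbb R^m$ and $D_X$ preserves $U$. Hence $X+\vartheta_X$ preserves the sections of $E_\lambda=U\mathbb R^m$, and $\vartheta_X$ acts on $\mathbb R^m$ as a scalar modulo $E_\lambda$. It follows that $E:=gE_\lambda$ and $F:=g(E_\lambda\oplus\mathbb R^m)$ are constant, and that the map $\mathbb R^m\to F/E$ induced by $g$ is constant up to a scalar. The partial shape of $ge^\xi g'$ on $F/E$ is therefore a fixed congruence of the leading $m\times m$ block of $e^\xi$.

*Step 4: a common partition.* Let $P(\Sigma)=g\mathbb R^m$ be the orthogonal complement of $E$ in $F$ for the inner product $\Sigma^{-1}$, and let $P^c(\Sigma)$ be its orthogonal complement in $\mathbb R^k$. Let $\chi$ be a coordinate of any other component of $\psi$. Sectional curvatures between different factors of a slice vanish, so $M_\chi$ commutes with $g\mathfrak rg^{-1}$. It thus acts as a scalar on $P(\Sigma)$ and preserves $P^c(\Sigma)$.

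Fix $\Sigma$, and choose coordinates in which $\Sigma=I_k$ and $E$, $P(\Sigma)$ are the first two of three blocks. Since $P(NN')=NP(I_k)$ and $P^c(NN')=NP^c(I_k)$, (3) shows that $N\mapsto\chi(NN')$ is annihilated by the left-invariant vector fields of the blocks $(1,2)$ and $(2,3)$. It is then annihilated by their brackets, which span the block $(1,3)$. Hence $M_\chi$ preserves $E$ and $F$.

Restore the indices and take $i\ne j$. The matrices $M_\chi$ of component $i$ generate $\mathfrak{sl}(P_i(\Sigma))$. They preserve $E_j$ and the orthogonal complement of $F_j$, and they are scalar on $P_j(\Sigma)$. So either $P_i(\Sigma)\subset E_j$ or $F_j\subset P_i^c(\Sigma)$, and by continuity the same alternative holds for all nearby $\Sigma$.

As $\Sigma$ varies, the spaces $P_i(\Sigma)$ span $F_i$, and the spaces $P_i^c(\Sigma)$ intersect in $E_i$. Thus $F_i\subset E_j$ or $F_j\subset E_i$. All these subspaces therefore belong to one flag, which defines the partition. The matrices $M_\chi$ of $\tau$ preserve this flag and are scalar on the shape blocks. The last assertion now follows from (3) and (A2)(i). $\square$

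Theorem 3.2 requires some algebraic preparation. Let $\mathfrak l:=\bigoplus_j\mathfrak{gl}_{k_j}$. Attach a *weight* $\mu_p\in\mathbb R^c$ to each coordinate $p$, and put $\xi_t:=\operatorname{diag}(\mu_1't,\dots,\mu_k't)$ for $t\in\mathbb R^c$. The *root* of a matrix unit $e_{pq}\in\mathfrak l$ is $\mu_p-\mu_q$.

From now on, $\mathfrak z$ is the span of the units with root zero, and $W$ is the span of the others. For a line $\ell$ through the origin, $W_\ell$ is the span of the units with root in $\ell\setminus\{0\}$. The components of $x\in\mathfrak l$ are written $x_{\mathfrak z}$ and $x_\ell$. If $\ell\neq\ell'$, then $[W_\ell,W_{\ell'}]$ has no component in $\mathfrak z$, $W_\ell$ or $W_{\ell'}$.

A subspace $S\subset W$ is *split* if it is the sum of the spaces $S_\ell:=S\cap W_\ell$. It is *graded* if it is stable under all $\operatorname{ad}\xi_t$, and $\widetilde S$ denotes the smallest graded subspace containing $S$. Define

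$$x\times y:=\sum_{\ell\ne\ell'}[x_\ell,y_{\ell'}].$$

For split $S_1,S_2$, let $S_1\times S_2$ be the smallest split subspace containing the products of their elements.

A block is *active* if its weights do not lie on an affine line. Let $\pi$ be the projection onto the active blocks, $W^a:=\pi W$, and $\mathfrak s$ the sum of the $\mathfrak{sl}_{k_j}$ over the active blocks. Note that $x\times y=\pi x\times\pi y\in W^a$.

Fix $t_0$ orthogonal to no non-zero root, and let $\Xi$ be the restriction of $\operatorname{ad}\xi_{t_0}$ to $W$. The form $\omega(x,y):=B(\Xi x,y)$ is symplectic on $W$. For split $S$, the space $\widetilde S$ is the sum of any $\dim W$ consecutive spaces $\Xi^jS$.

If roots in two distinct lines $\ell,\ell'$ add up to a root in a third line $\ell''$, the ratios of the three eigenvalues of $\Xi$ depend on the lines only. For $x\in W_\ell$ and $y\in W_{\ell'}$, it follows that $[\Xi^ix,\Xi^jy]_{\ell''}$ is a non-zero multiple of $\Xi^{i+j}[x,y]_{\ell''}$. Together with the invariance of $B$, this gives, for split subspaces and $i,j\in\mathbb Z$,

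$$\Xi^iS_1\times\Xi^jS_2=\Xi^{i+j}(S_1\times S_2),\tag{6}$$

$$\omega(S_1\times S_2,S_3)=0\iff\omega(S_1\times S_3,S_2)=0.\tag{7}$$

**Lemma 4.2** *(i) If $S$ is split and $S\times S\subset S$, then $J:=(S\times S)\oplus[S,S\times S]_{\mathfrak z}$ satisfies $[S,J]\subset J$.*

*(ii) The maps $w\mapsto x\times w$, $x\in W^a$, generate the algebra of all endomorphisms of $W^a$ that preserve each block. In particular, a subspace $\mathcal I\subset W^a$ that is stable under these maps is a sum of blocks of $W^a$, and it satisfies $\mathcal I\times\mathcal I=\mathcal I$.*

PROOF OF LEMMA 4.2. (i) Let $x\in S_\ell$. Its bracket with $(S\times S)_{\ell'}$, $\ell'\ne\ell$, lies in $S\times S$. The space $(S\times S)_\ell$ is spanned by elements $[y,z]_\ell$ with $y\in S_{\ell'}$, $z\in S_{\ell''}$ and $\ell,\ell',\ell''$ distinct. The bracket $[x,[y,z]_\ell]$ is the component of $[[x,y],z]+[y,[x,z]]$ in $\mathfrak z\oplus W_\ell$. Its $W$-part therefore lies in $S\times S$, and its $\mathfrak z$-part is

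$$[[x,y]_{\ell''},z]_{\mathfrak z}+[y,[x,z]_{\ell'}]_{\mathfrak z}.\tag{8}$$

Next let $x_1,x_2\in S_\ell$ and $y\in S_{\ell'}$, with $\ell'\ne\ell$. Then $[[x_1,x_2]_{\mathfrak z},y]$ is the $\ell'$-component of $[x_1,[x_2,y]]-[x_2,[x_1,y]]$, so it lies in $S\times S$. Thus $[S_\ell,S_\ell]_{\mathfrak z}$ maps $S_{\ell'}$ into $S\times S$ whenever $\ell'\ne\ell$. By (8), $[S_\ell,(S\times S)_\ell]_{\mathfrak z}$ also maps $S_\ell$ into $S\times S$. This proves (i).

(ii) The map $Q_{pq}:w\mapsto e_{qp}\times(e_{pq}\times w)$ is the coordinate projector onto those units of $W^a$ in row $q$ or column $p$ whose roots are not parallel to that of $e_{pq}$. Given $e_{ij}\in W^a$, choose $d$ in the same block with $\mu_i,\mu_j,\mu_d$ not collinear. Then $Q_{di}Q_{jd}$ is the projector onto $e_{ij}$.

Up to signs, the maps in (ii) link the six units of a non-collinear triple to one another. By the exchange property of affine independence, any two such triples in a block are linked by changing one index at a time. The generated algebra thus contains all the elementary endomorphisms of each block. Finally, $e_{ij}=e_{id}\times e_{dj}$. $\square$

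The next lemma produces the group. Recall that a subspace is Lagrangian if it equals its $\omega$-orthogonal complement.

**Lemma 4.3** *Let $R\subset U\subset\mathcal U$ be split subspaces of $W$, with $R$ Lagrangian and $\mathcal U$ graded, such that*

$$U\times R\subset R,\qquad\mathcal U\times\mathcal U\subset\mathcal U,\qquad\mathcal U\times\widetilde R\subset\widetilde R.$$

*Assume that $\mathcal U$ and the $\xi_t$ together act irreducibly on each active block. Then $A:=R\times R$ equals both $R\cap W^a$ and $\pi U$, and $\mathfrak h:=A\oplus[A,A]_{\mathfrak z}$ is the fixed algebra of an involutive automorphism of $\mathfrak s$.*

PROOF OF LEMMA 4.3. *Step 1: $W^a\subset\mathcal U$.* Let $\mathfrak q$ be the Lie algebra generated by $\pi\mathcal U$ and the $\pi\xi_t$. It acts completely reducibly, so $[\mathfrak q,\mathfrak q]$ is semisimple and $B$ is non-degenerate on it. Hence $B$ is non-degenerate on $\mathfrak q\cap W$, the sum of its non-zero weight spaces.

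An element of $W^a$ that is orthogonal to $\mathfrak q\cap W$ is orthogonal to $R$. It therefore lies in $\Xi R\subset\mathcal U$, hence in $\mathfrak q$, and must vanish. So $\mathfrak q\supset W^a$, and consequently $\mathfrak q\supset\mathfrak s$.

The space $\mathcal U\times\mathcal U$ has a non-zero projection on each active block. Otherwise, the projections of the $\mathcal U_\ell$ on that block would generate mutually commuting subalgebras, each stable under $\operatorname{ad}\mathfrak q$. One of them would be $\mathfrak{sl}_{k_j}$, and all the roots of the block would lie on one line.

Apply Lemma 4.2(i) to $S=\pi\mathcal U$. The resulting $J$ is stable under $\operatorname{ad}\mathfrak q$, so it contains $\mathfrak s$. Thus $W^a\subset\mathcal U\times\mathcal U\subset\mathcal U$.

*Step 2: $\pi\widetilde R=W^a$.* By Step 1 and Lemma 4.2(ii), $\pi\widetilde R$ is a sum of blocks of $W^a$. A missing block would be $\omega$-orthogonal to $R$, hence contained in $R$, a contradiction.

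*Step 3: $\pi R\cap\Xi\pi R=0$.* Put $\mathcal I_n:=\bigcap_{j=0}^n\Xi^j\pi R$. Since $A\subset R\cap W^a$, (6) gives

$$R\times\mathcal I_1\subset\mathcal I_1,\qquad\mathcal I_n\times\mathcal I_n\subset\bigcap_{j=0}^{2n}\Xi^jA\subset\mathcal I_{2n}.$$

The space $\Xi^jA$ is $\omega$-orthogonal to $\Xi^{-j}R$. For large $n$, the intersection in the display is therefore $\omega$-orthogonal to $\widetilde R$, and it vanishes by Step 2.

By the first inclusion, (6) and Step 2, we have $W^a\times\widetilde{\mathcal I}_1\subset\widetilde{\mathcal I}_1$. Lemma 4.2(ii) then gives $\widetilde{\mathcal I}_1=\widetilde{\mathcal I}_1\times\widetilde{\mathcal I}_1$. By iteration, $\widetilde{\mathcal I}_1\subset\widetilde{\mathcal I}_n\times\widetilde{\mathcal I}_n$ whenever $n$ is a power of two. Hence $\mathcal I_1=0$.

*Step 4: $A$ is Lagrangian in $W^a$.* Let $\widehat A\supset A$ be the $\omega$-orthogonal complement of $A$ in $W^a$. By (7), $R\times\widehat A\subset R\cap W^a$. Step 3 and (6) then give $R\times(\widehat A\cap\Xi\widehat A)=0$, and so $W^a\times(\widehat A\cap\Xi\widehat A)=0$ by Step 2. By Lemma 4.2(ii), $\widehat A\cap\Xi\widehat A=0$.

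Thus $\dim\widehat A\le\frac12\dim W^a$, which forces $\widehat A=A$ and $W^a=A\oplus\Xi A$. By (7) again, $\pi U\subset\widehat A$. Hence $A=R\cap W^a=\pi U$.

*Step 5: the involution.* For each $j$ we have $W^a=\Xi^{j-2}A\oplus\Xi^{j-1}A$. Let $\Phi_j:\Xi^jA\to\Xi^{j-1}A$ be the restriction of the corresponding projection. For $x\in\Xi^iA$ and $y\in\Xi^jA$, (6) gives

$$x\times\Phi_jy=\Phi_{i+j}(x\times y)=\Phi_ix\times y.$$

The spaces $\Xi^jA$ span $W^a$. If $\sum y_j=0$ with $y_j\in\Xi^jA$, then $x\times\sum\Phi_jy_j=0$ for all $x\in W^a$, so $\sum\Phi_jy_j=0$. The $\Phi_j$ are therefore restrictions of a single endomorphism $\kappa$ of $W^a$. It commutes with the maps in Lemma 4.2(ii), so it is a scalar on each block.

Put $\Theta:=(1-\kappa/2)\Xi$ and $A^-:=\Theta A$. Since $\kappa\Xi A\subset A$, we have $W^a=A\oplus A^-$. Since $\Theta^2=(1-\kappa)\Xi^2+\kappa^2\Xi^2/4$, we have $\Theta^2A\subset A$. By (6),

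$$A\times A\subset A,\qquad A\times A^-\subset A^-,\qquad A^-\times A^-\subset A.$$

The map $\iota$, equal to $1$ on $A$ and to $-1$ on $A^-$, thus preserves the product $\times$ and each $W^a\cap W_\ell$.

Consider its graph $S:=\{(w,\iota w):w\in W^a\}$ in $\mathfrak l\oplus\mathfrak l$, with the weights repeated. It is split, and $S\times S=S$. By Lemma 4.2(i), the Lie algebra generated by $S$ is $S\oplus[S,S]_{\mathfrak z}$. This algebra projects onto both copies of $\mathfrak s$. Its intersection with either copy is an ideal of $\mathfrak s$ contained in $\mathfrak z$, hence zero. It is therefore the graph of an automorphism extending $\iota$, which is involutive because $W^a$ generates $\mathfrak s$.

The fixed algebra is $A\oplus([A,A]_{\mathfrak z}+[A^-,A^-]_{\mathfrak z})$. It equals $\mathfrak h$, because $[\Theta x,\Theta y]_{\mathfrak z}=-[x,\Theta^2y]_{\mathfrak z}$. $\square$

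PROOF OF THEOREM 3.2. It is enough to obtain the conclusion on some non-empty open subset of any given non-empty open set. We may therefore shrink the domain finitely many times, so that all ranks, multiplicities and patterns of equal or parallel vectors below are constant.

Use orthonormal coordinates for $\tau\in\mathbb R^c$, and write $M_t:=M_{t'\tau}$. The $\tau$-slices are flat and totally geodesic, so the $M_t$ commute and are constant along these slices.

Consider the flags that refine the flag of Theorem 3.1, leave the shape blocks intact, and are preserved by all $M_t(\Sigma)$ for $\Sigma$ in some non-empty open subset. Choose one with the largest number of blocks. Locally, $\tau$ is a function of the corresponding partial scatters. After a linear change of coordinates, we may thus restrict attention to block-diagonal $\Sigma$.

The $M_t$ are then block-diagonal. Choose a smooth block-diagonal $g$ such that $gg'=\Sigma$ and every $\xi_t:=g^{-1}M_tg$ is diagonal. This defines weights $\mu_p$, which may vary with $\Sigma$. Write $\vartheta_X=\zeta_X+u_X\in\mathfrak z\oplus W$ and $D_X:=X+\operatorname{ad}\zeta_X$.

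*Step 1: splitting the tangent space.* By (3), $B(\xi_t,\vartheta)=\frac12d(t'\tau)$ is a closed form. With (4), this gives

$$B(X\xi_t,\vartheta_Y)-B(Y\xi_t,\vartheta_X)=B(\xi_t,[\vartheta_X,\vartheta_Y]).\tag{9}$$

Take for $Y$ the gradient of $s'\tau$, $s\in\mathbb R^c$. Then $Y\xi_t=0$, and $\vartheta_Y$ lies in $\mathfrak z$ and has symmetric part $\xi_s/2$. So $B(X\xi_t,\xi_s)=0$ for all $X$. Exterior differentiation yields

$$B(X\xi_t,Y\xi_s)=B(X\xi_s,Y\xi_t)\qquad\text{for all }X,Y.\tag{10}$$

Identify a tangent vector $X$ with the symmetric part of $\vartheta_X$, and let $a_X$ be the skew part. The operators

$$L_tX:=X\xi_t+[a_X,\xi_t]$$

on $\mathfrak l\cap\mathfrak p$ are self-adjoint by (9). By (10), $B(L_tX,L_sY)$ is symmetric in $s,t$, so they commute. Let $T^\beta$, $\beta\in\mathbb R^c$, be the joint eigenspace on which $L_t=\beta't$.

The component $(L_tX)_\ell$ vanishes when $t$ is orthogonal to $\ell$. Hence $\mathfrak p_\ell:=\mathfrak p\cap W_\ell$ is orthogonal to $T^\beta$ for $\beta\notin\ell$. The spaces

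$$T_\ell:=\mathfrak p_\ell+\sum_{\beta\in\ell\setminus\{0\}}T^\beta$$

are therefore mutually orthogonal and stable under the $L_t$. Each has the form $\mathfrak p_\ell\oplus C_\ell$, with $C_\ell\subset\mathfrak z$. Let $b_\ell$ be a unit vector spanning $\ell$. Reading off the components of $X$ and $L_tX$, we find that for $X\in T_\ell$,

$$u_X\in W_\ell,\qquad X\xi_t=(b_\ell't)\,v_X\quad\text{with }v_X\in C_\ell.\tag{11}$$

On the orthogonal complement $T_0$ of all the $T_\ell$, both $u_X$ and $X\xi_t$ vanish. We treat $0$ as one more index $\ell$, with $W_0=0$ and $b_0=0$.

Let $K_\ell:=\{X\in T_\ell:X\xi_t=0\text{ for all }t\}$. Let $U_\ell$ and $R_\ell$ be the images of $T_\ell$ and $K_\ell$ under $X\mapsto u_X$, and let $U$ and $R$ be their sums over $\ell$. By (9),

$$[R,R]\perp\xi_t\qquad\text{for all }t.\tag{12}$$

For a line $\ell$, (11) gives $\dim K_\ell\ge\dim\mathfrak p_\ell=\frac12\dim W_\ell$. If $X\in K_\ell$ and $u_X=0$, then $X$ is orthogonal to $\mathfrak p_\ell$ and is annihilated by every $L_t$. It is then orthogonal to $T_\ell$, so $X=0$. Thus $R$ is Lagrangian.

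*Step 2: integrability.* Take vector fields $X\in T_\ell$ and $Y\in T_{\ell'}$, with $\ell\neq\ell'$. By (4),

$$u_{[X,Y]}=D_Xu_Y-D_Yu_X+[u_X,u_Y],\qquad[D_X,D_Y]=D_{[X,Y]}.\tag{13}$$

The three terms in the first formula lie in $W_{\ell'}$, in $W_\ell$, and in the sum of the remaining spaces, respectively. Hence $D_X$ preserves $U_{\ell'}$, and $U\times U\subset U$.

Suppose further that $Y\in K_{\ell'}$. Then $[X,Y]\xi_t=-Y((b_\ell't)v_X)$. For $\ell''\ne\ell$, the $C_{\ell''}$-component of the right side is proportional to $b_\ell't$. By (11), that of the left side is proportional to $b_{\ell''}'t$. Both therefore vanish, so the $T_{\ell''}$-component of $[X,Y]$ lies in $K_{\ell''}$. Now (13) gives

$$U\times R\subset R,\qquad D_X\text{ preserves }R_{\ell'}\quad(X\in T_\ell,\ \ell\ne\ell').\tag{14}$$

*Step 3: irreducibility.* Set $\mathcal U^0_\ell:=\widetilde U_\ell$. Obtain $\mathcal U_\ell^{n+1}$ from $\mathcal U_\ell^n$ by adding the derivatives $D_X$, $X\in T_\ell$, of its sections. These spaces are graded, because $D_X$ commutes with the projections onto the root spaces. They stabilize at some $\mathcal U_\ell$, and we put $\mathcal U:=\bigoplus\mathcal U_\ell$.

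For $Y\in T_{\ell'}$ with $\ell'\ne\ell$, the operator $D_Y$ preserves each $\mathcal U^n_\ell$. This follows by induction from $D_YD_X=D_XD_Y+D_{[Y,X]}$. So $\mathcal U$ is preserved by $D$ in all directions.

By (6), $\widetilde U\times\widetilde U\subset\widetilde U$ and $\widetilde U\times\widetilde R\subset\widetilde R$. Leibniz's rule and induction on $m+n$ give $[\mathcal U_\ell^m,\mathcal U_{\ell'}^n]\subset\mathcal U$ for $\ell\ne\ell'$. In the same way, (14) gives $[\mathcal U^m_\ell,\widetilde R_{\ell'}]\subset\bigoplus_{\ell''\ne\ell}\widetilde R_{\ell''}$. Thus $\mathcal U\times\mathcal U\subset\mathcal U$ and $\mathcal U\times\widetilde R\subset\widetilde R$.

Let $\mathcal A$ be the associative algebra generated by $\mathcal U$ and the center of $\mathfrak z$. It is preserved by $D_X$ and contains $u_X$. Hence $g\mathcal Ag^{-1}$ is constant, and it contains every $M_t(\Sigma)$. A non-trivial invariant subspace in an active block would then refine our flag, contrary to its maximality. Within a block, $\mathcal A$ has the same invariant subspaces as $\mathcal U$ and the $\xi_t$. Lemma 4.3 therefore applies at every point.

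*Step 4: the group does not depend on the point.* By (14), $A_\ell=R_\ell\cap W^a$ is preserved by $D_X$ for $X\in T_{\ell'}$, $\ell'\ne\ell$. It is also preserved for $X\in T_\ell$, since it is spanned by the $\ell$-components of brackets of the other spaces $R_{\ell'}$. So every $D_X$ preserves $\mathfrak h$. Every $\operatorname{ad}u_X$ does too, because $\pi u_X\in A$.

Hence $\mathfrak h_*:=g\mathfrak hg^{-1}$ is constant. By (12), it is orthogonal to all $M_t(\Sigma)$. By (3), $\tau$ is locally invariant under the group generated by $\mathfrak h_*$.

An involution of $\mathfrak s$ preserves each simple factor or exchanges it with another one of the same size. Ours is not the identity on any factor, because $A$ is Lagrangian in $W^a$. The automorphisms of $\mathfrak{sl}_m$ are $x\mapsto-Qx'Q^{-1}$ and $x\mapsto QxQ^{-1}$. The former are involutive iff $Q'=\pm Q$, and the latter iff $Q^2$ is scalar. After a change of basis in each block, these cases give the Lie algebras of types (a)–(d). Exchanged factors give types (e) and (f).

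Near a generic point, $\tau$ thus depends on the shapes of the active blocks only through their spectra. In any other block the weights are collinear, so the traceless parts of the $\xi_t$ in that block are proportional to one another. By (3), $\partial\tau/\partial V_j$ has rank at most one. $\square$

PROOF OF COROLLARY 3.1. Irreducibility forces $r=1$ in Theorem 3.2. Suppose that the single block is a shape block. Then $\psi$ is equivalent to shape, and the slices $\{\lambda=\text{const}\}$ are hypersurfaces along which $\operatorname{tr}(\Sigma^{-1}d\Sigma)=0$. So $\lambda$ is equivalent to $|\Sigma|$.

Otherwise $\psi$ is equivalent to $\tau$. Alternative (ii) is excluded because $\dim\psi\ge2$, and types (e) and (f) require two blocks. $\square$
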